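\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\E}{\mathrm E}
\newcommand{\Pb}{\mathrm P}
\newcommand{\MI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Multiscale Fisher Products for Testing and Learning Multivariate Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale tests of independence scan many $2\times2$ tables and report the most significant ones. We determine how much of the dependence can be recovered from such a scan. Our procedure multiplies the hypergeometric probabilities of a family of significant tables chosen by dynamic programming. It controls the level at every sample size without resampling, and in fixed dimension a scan of logarithmic depth takes almost linear time. For every distribution with finite mutual information, the test statistic approximates the unknown Neyman--Pearson log-likelihood ratio. The selected tables, combined with the true marginals, also approximate the joint distribution in Hellinger distance. One explicit sum bounds both errors: a scanned table costs the smaller of its information and a logarithmic term, and an unscanned table costs its information. No smoothness, boundedness or regularity of the marginals is assumed. At every such distribution, we prove that the scanned part of this sum is unavoidable, up to logarithmic terms, over the distributions with the same marginals and no more information in any table. As an application, we show that the minimax squared Hellinger risk for totally positive $m\times m$ tables, with no lower bound on the cell probabilities, is $\min\{1,(m/n)^{4/5},m^2/n\}$ up to logarithmic factors. For the dependence in a bounded totally positive density on the unit square, the corresponding rate is $n^{-1/2}$.
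\end{abstract}

\section{Introduction}

An analysis of two random vectors usually has two goals: to weigh the evidence that they are dependent, and to describe the dependence. \cite{mamao} pursued both for scalar variables by applying Fisher's exact test to dyadic $2\times2$ tables. \cite{gm} extended the approach to random vectors in their \texttt{MultiFIT} procedure, and \cite{kang} extended it to conditional dependence. These methods avoid resampling and scale to very large samples. For other tests, \cite{bks}, \cite{albert} and \cite{kbw} obtained minimax separation rates over smoothness classes at a fixed level. Recently, \cite{choi} attained such rates for two-sample testing in subquadratic time.

Much less is known about what a multiscale scan extracts from the data. Gorsky and Ma prove that the tables characterize independence and that a sufficiently deep exhaustive scan is consistent. Their simulations show a loss of power when the signal is spread over many tables, and \cite{schrab} report further losses relative to kernel tests. That the significant tables reveal the dependence is supported by plots, without an error bound.

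We address both goals by comparison with an oracle who knows the sampling distribution. The oracle's evidence is the log-likelihood ratio between that distribution and the product of its marginals. We show that one statistic, computed from Fisher's hypergeometric probabilities alone, approximates this ratio at every distribution with finite mutual information. The tables entering the statistic reconstruct the dependence with the same error bound (Theorem~\ref{thm:oracle}). We then prove a lower bound, at each such distribution, that matches the contribution of the scanned tables up to logarithmic terms (Theorem~\ref{thm:lower}). It applies even to procedures that know the marginals and have unlimited computation. In this sense, little is lost by reducing the data to univariate exact tests.

Because the bound needs no regularity, it also settles an estimation problem of independent interest. \cite{hutter} estimate a totally positive $m\times m$ table with squared Hellinger error of order $m/n+n^{-2/3}$, up to logarithms, when the sample is large enough that every cell is observed. See \cite{md} for related estimation under the likelihood ratio order. We find the minimax rate over the entire class. For $m\le n\le m^6$ it is $(m/n)^{4/5}$ up to logarithms, and our procedure attains it without being told about total positivity.

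Several ingredients are classical. The hypergeometric factorization for two scalar variables is due to \cite{mamao}, and products of small $p$-values were studied by \cite{zaykin}. The information identity below is the chain rule, used similarly for vines by \cite{bc}. Adaptive partitions for dependence appear in \cite{dv} and \cite{fh}. Tests with optimal exponents go back to \cite{hoeffding} and \cite{tusnady}; see \cite{gg} for large deviations of partition tests of independence. The form of our bound follows \cite{dj}, the recursion follows \cite{donoho}, and the passage from likelihood to Hellinger risk is the argument of \cite{barron}. The closest risk bounds are those of \cite{kn}, for likelihoods factorized along a single tree. Here the tables overlap without being nested, the marginals are arbitrary nuisance parameters, and the bound counts only dependence.

The proofs are collected in Supplement~\ref{sec:proofs}.

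\section{Method}

Section~\ref{sec:tables} splits the dependence into contributions from individual tables. Section~\ref{sec:proc} defines the procedure, and Section~\ref{sec:theory} gives its finite-sample theory. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

\subsection{A multi-scale $2\times2$ decomposition of dependence}\label{sec:tables}

Let $F$ be the distribution of $(\bX,\bY)$ on $\Omega_\bX\times\Omega_\bY=[0,1)^{D_x}\times[0,1)^{D_y}$, and put $D=D_x+D_y$. Write $\Pi=F_\bX\otimes F_\bY$ and $\MI(F)=\KL(F\|\Pi)$. The squared Hellinger distance is $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$.

A \emph{cuboid} is a product of dyadic intervals. As in \cite{gm}, a \emph{table} $T=(A,i,j)$ consists of a cuboid $A=I\times J$, a coordinate $i$ of $\bX$ and a coordinate $j$ of $\bY$. Halving $I$ along $i$ and $J$ along $j$ gives four cells $A^{uv}=I^u\times J^v$, where $u,v\in\{0,1\}$. The rows are $A^{u\cdot}=I^u\times J$ and the columns are $A^{\cdot v}=I\times J^v$. The \emph{information} in the table is
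\[
\iota_F(T)=\sum_{u,v}F(A^{uv})\log\frac{F(A^{uv})F(A)}{F(A^{u\cdot})F(A^{\cdot v})}\ \ge 0 .
\]
It is zero if a row or column has no mass. Otherwise, with $\ell_T$ denoting the log odds ratio,
\begin{equation}\label{eq:odds}
\iota_F(T)\le F(A)\min\{\log2,\ \ell_T^2/8\}.
\end{equation}
The second bound holds because the Kullback--Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits.

For random vectors, the full collection of tables counts the same dependence many times. We therefore single out subcollections that count it exactly once. A \emph{tree} on $\Omega_\bX$ or $\Omega_\bY$ is obtained by recursively halving each node along one coordinate, with every coordinate halved infinitely often along every branch. A \emph{scheme} $\sigma$ consists of a tree on $\Omega_\bY$ and, for each of its nodes $J$, a tree on $\Omega_\bX$ that may depend on $J$. Its tables are those on $I\times J$, where $I$ is a node of the tree attached to $J$ and both nodes are halved as their trees prescribe. Such a table lies in \emph{stratum} $(a,b)$ if $I$ has depth $a$ and $J$ has depth $b$. For every scheme, the chain rule gives
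\begin{equation}\label{eq:chain}
\MI(F)=\sum_{T\in\sigma}\iota_F(T).
\end{equation}

Identity \eqref{eq:chain} compares $F$ with independence. Our first theorem shows that the tables also control the distance between any two distributions. Put
\[
h_T(F,G)=\sum_{u,v}\bigl(\sqrt{F(A^{uv})}-\sqrt{G(A^{uv})}\bigr)^2 .
\]

\begin{theorem}[Stability]\label{thm:stable}
For all distributions $F,G$ and every scheme $\sigma$,
\[
H^2(F,G)\le C\Bigl[H^2(F_\bX,G_\bX)+H^2(F_\bY,G_\bY)+\sum_{T\in\sigma}\min\{\iota_F(T)+\iota_G(T),\,h_T(F,G)\}\Bigr].
\]
\end{theorem}

Thus a table matters little if it is either matched accurately or nearly independent under both distributions. This suggests keeping the significant tables and discarding the rest.

\subsection{MultiFPT: a multi-scale Fisher product test}\label{sec:proc}

Let $Z_1,\dots,Z_n$ be i.i.d.\ from $F$, with $n\ge2$. Fix a depth $K\ge1$. A table is \emph{scanned} if all sides of its cells have length at least $2^{-K}$. The set $\cT_K$ of scanned tables has at most $N=D_xD_y2^{(K+1)D}$ elements. A subset of $\cT_K$ is \emph{compatible} if some scheme contains it.

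Let $\pi_T$ be the central hypergeometric probability of the observed counts in $T$, given their row and column totals. Fisher's two-sided $p$-value lies between $\pi_T$ and $(n+1)\pi_T$. Set
\[
\lambda=2\log N+15\log(n+1).
\]
The procedure, which we call \texttt{MultiFPT}, has four steps.

\begin{enumerate}
\item \textbf{Scoring.} Give each scanned table the score $s(T)=\{\log(1/\pi_T)-\lambda\}_+$.

\item \textbf{Selection.} Compute
\[
W=\max_{\cS\text{ compatible}}\ \sum_{T\in\cS}\{\log(1/\pi_T)-\lambda\}
\]
and a maximizer $\widehat\cS$ whose tables have positive scores. Here $W=V(\Omega_\bY)$ for the recursions
\begin{align*}
U(I;J,j)&=\max_i\{s(I\times J,i,j)+U(I^0;J,j)+U(I^1;J,j)\},\\
V(J)&=\max_j\{U(\Omega_\bX;J,j)+V(J^0)+V(J^1)\}.
\end{align*}
The maxima run over halvings that leave all sides at least $2^{-K}$. A value is zero if there is no such halving or the cuboid contains no data.

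\item \textbf{Testing.} Report the $p$-value $\hat p=\min\{1,e^{1-W}\}$.

\item \textbf{Learning.} Call $J$ \emph{active} if it occurs in a table of $\widehat\cS$. For an active $J$, take $\Omega_\bX$ together with the halves $I^0,I^1$ from its selected tables. Any two of these sets are nested or disjoint. Group the points of $\Omega_\bX$ into \emph{atoms} according to the smallest of these sets containing them. Among observations with $\bY\in J$ and $\bX$ in the atom of $x$, let $\hat f_J(v\mid x)$ be the fraction with $\bY\in J^v$; use $1/2$ if there are none. Report
\[
\hat a(x,y)=\prod_{J\text{ active},\ J\ni y}\hat f_J(v_J(y)\mid x),
\]
where $v_J(y)$ indexes the half of $J$ containing $y$.
\end{enumerate}

Each observation lies in $(K+1)^D$ cuboids with sides at least $2^{-K}$. The procedure therefore uses $O(D_xD_y\,n(K+1)^D)$ table updates. For fixed $D$ and $K=O(\log n)$, this is almost linear in $n$.

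The function $\hat a$ estimates $dF/d\Pi$ up to a factor depending only on $y$. Arbitrary marginals cannot be estimated in Hellinger distance, so we assess $\hat a$ by combining it with the true ones:
\begin{equation}\label{eq:fhat}
\frac{d\widehat F}{d\Pi}(x,y)=\frac{\hat a(x,y)}{\prod_{J\text{ active},\ J\ni y}F_\bY(J^{v_J(y)}\mid J)}.
\end{equation}
Both halves of an active node contain data, so the denominator is almost surely positive. Integrating out the deepest active nodes first shows that $\widehat F$ is a probability distribution with first marginal $F_\bX$. The true marginals enter only this assessment, and none of the four steps.

\subsection{Finite-sample validity and optimality}\label{sec:theory}

\begin{theorem}[Validity]\label{thm:valid}
If $\bX$ and $\bY$ are independent, then $\E e^W\le e$. Consequently $\Pb(\hat p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$, whatever the marginals and the sample size.
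\end{theorem}

When $\MI(F)<\infty$, the Neyman--Pearson statistic for $\Pi$ against $F$ is
\[
L_n=\sum_{k=1}^n\log\frac{dF}{d\Pi}(Z_k).
\]
Put $\tau=\lambda+2\log(n+1)+2$, and define
\[
\Delta_\sigma(F)=\sum_{T\in\sigma\cap\cT_K}\min\{n\iota_F(T),\tau\}+R_\sigma(F),
\qquad R_\sigma(F)=\sum_{T\in\sigma\setminus\cT_K}n\iota_F(T).
\]
Let $\Delta(F)=\inf_\sigma\Delta_\sigma(F)$. The next theorem is our main result.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
For every $F$ with $\MI(F)<\infty$, every $n\ge2$ and every $K\ge1$,
\[
\E_F|W-L_n|\le\Delta(F)+2
\qquad\text{and}\qquad
n\,\E_FH^2(F,\widehat F)\le\Delta(F)+2 .
\]
\end{theorem}

Suppose that every coordinate gives mass at most $1/n$ to every dyadic interval of length $2^{-K}$. This holds for uniform coordinates when $K\ge\log_2n$. Then \eqref{eq:odds} gives $n\iota_F(T)\le\log2$ for every unscanned table, and
\begin{equation}\label{eq:full}
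\Delta_\sigma(F)=\sum_{T\in\sigma}\min\{n\iota_F(T),\tau\}.
\end{equation}
This has the form of the risk of ideal wavelet thresholding in Gaussian noise, although $F$ may be far from independence and may have zeros, an unbounded density or singular marginals.

\begin{corollary}\label{cor}
(i) If $\MI(F)<\infty$, then for all $x>0$ and $\alpha\in(0,1)$,
\[
\Pb_F(\hat p\le\alpha)\ge\Pb_F\{L_n\ge\log(e/\alpha)+x\}-\{\Delta(F)+2\}/x .
\]
(ii) If $K\to\infty$ and $K=o(n)$, then $n^{-1}\log(1/\hat p)\to\MI(F)$ almost surely for every fixed $F$, including when $\MI(F)=\infty$.
\end{corollary}

Any sequence of $p$-values $p_n$ valid under $\Pi$ satisfies $\limsup n^{-1}\log(1/p_n)\le\KL(F\|\Pi)$ almost surely under $F$ \citep{ragh}. Hence the exponent in (ii) is optimal at every alternative.

\medskip
\emph{Sketch of Proof for Theorem~\ref{thm:oracle}}: Up to a logarithmic term, $\log(1/\pi_T)$ is $n$ times the empirical information in $T$. By \eqref{eq:chain}, the mean of $L_n$ splits over the same tables, and thresholding loses at most $\min\{n\iota_F(T),\tau\}$ on each. This bounds $\E(L_n-W)$. Validity and a change of measure prevent $W$ from substantially exceeding $L_n$. Finally, the atoms of Step~4 retain all the empirical information of the selected tables, even when their ancestors are not selected. The penalized log-likelihood of $\widehat F$ is therefore at least $W$, so the same gap $L_n-W$ controls the estimation error.
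\medskip

We next show that the cost of the scanned tables cannot be avoided. Define the \emph{deficiency} of a $p$-value $p$ at $G$ as $n\MI(G)-\E_G\log(1/p)$. Given $F$ and $\sigma$, put
\begin{gather*}
\mathcal C_\sigma(F)=\{G:\ G_\bX=F_\bX,\ G_\bY=F_\bY,\ \iota_G(T)\le\iota_F(T)\text{ for all }T\in\sigma\},\\
M_\sigma(F)=\sum_{T\in\sigma\cap\cT_K}\min\{n\iota_F(T),1\}.
\end{gather*}

\begin{theorem}[Lower bound at every distribution]\label{thm:lower}
Let $\MI(F)<\infty$, let $\sigma$ be any scheme, and put $M_*=M_\sigma(F)/\{D_xD_yK^2\log(nN)\}$. Every estimator $\widehat Q$ of the joint distribution, and every $p$-value $p$ valid under $\Pi$, satisfy
\begin{align*}
\sup_{G\in\mathcal C_\sigma(F)}n\,\E_GH^2(G,\widehat Q)&\ge cM_*-C,\\
\sup_{G\in\mathcal C_\sigma(F)}\{n\MI(G)-\E_G\log(1/p)\}&\ge cM_*-C\log\{2+n\MI(F)\}.
\end{align*}
Both $\widehat Q$ and $p$ may depend on $F$ and $\sigma$.
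\end{theorem}

For \texttt{MultiFPT}, Theorem~\ref{thm:oracle} bounds both left sides by $\tau M_\sigma(F)+R_\sigma(F)+2$. Suppose that $D$ is fixed, $K=O(\log n)$, and the scan is deep enough that $R_\sigma(F)=O(M_\sigma(F)+1)$. Then the two bounds agree up to logarithmic terms, and the same procedure achieves this for all such $F$ and $\sigma$.

\subsection{Practical considerations in applying MultiFPT}

The full scan is expensive when $D$ is large. One may instead fix a single scheme, at a cost of $O(D_xD_yK^2n)$ table updates. Theorem~\ref{thm:oracle} then holds with $\Delta_\sigma$ in place of $\Delta$.

One may also select the tables to examine by any data-dependent rule, such as the coarse-to-fine rule of \texttt{MultiFIT} or its capped variant. Omitting tables can only decrease $W$, so the test remains valid, although the oracle inequality need not survive. If only the test is wanted, its proofs allow the smaller threshold $\lambda=\log\{(n+1)N\}$.

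\section{Examples}

\subsection{Evidence spread over many tables}

Let $D_x=D_y=1$ and $0<\gamma<1$. Give $F$ the density $1+\gamma(-1)^{x_{a+1}+y_{b+1}}$, where the subscripts denote binary digits. Each of the $k=2^{a+b}$ tables in stratum $(a,b)$ has information $\MI(F)/k$, and every other table has none.

For fixed $K>\max(a,b)$, Lemma~\ref{lem:types} shows that the smallest Fisher $p$-value is $\exp\{-n\MI(F)/k+o(n)\}$ almost surely. In contrast, $\hat p=\exp\{-n\MI(F)+o(n)\}$. Correcting the smallest $p$-value can thus discard an arbitrarily large fraction of the evidence.

\subsection{Smooth association between rough random vectors}

Suppose that $F$ has density $e^{\psi(x,y)}$ with respect to an arbitrary product measure, and that for some $0<s\le1$,
\[
|\psi(x,y)-\psi(x,y')-\psi(x',y)+\psi(x',y')|\le L\|x-x'\|_\infty^s\|y-y'\|_\infty^s .
\]
Use the scheme that cycles through the coordinates. Integrating the pointwise odds-ratio bound over the cells gives $|\ell_T|\le4L\,2^{-s(a/D_x+b/D_y)}$ in stratum $(a,b)$.

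Put $d=\max(D_x,D_y)$ and $K=\lceil(\log_2n)/(2s)\rceil$. By \eqref{eq:odds}, $R_\sigma(F)=O(1)$ and
\[
\Delta(F)\le O(1)+\sum_{r\ge0}(r+1)\min\{2^r\tau,\ 2L^2n2^{-2sr/d}\}=O(n^{d/(2s+d)}\log^2n).
\]
The implied constants depend only on $D$, $L$ and $s$. The dependence is therefore learned at rate $n^{-2s/(2s+d)}\log^2n$. The exponent involves the larger of the two dimensions, and the marginals need not have densities.

\section{Application to totally positive distributions}

Take $D_x=D_y=1$, so that there is only one scheme. A distribution is \emph{totally positive} (of order two) if
\[
F(I\times J')F(I'\times J)\le F(I\times J)F(I'\times J')
\]
whenever the interval $I$ lies below $I'$ and $J$ lies below $J'$. For a probability matrix $P$, the condition reads $P_{ij'}P_{i'j}\le P_{ij}P_{i'j'}$ for $i<i'$ and $j<j'$.

First consider estimating an entire $m\times m$ matrix, with unknown marginals. Put $K=\lceil\log_2m\rceil$, pad the matrix with zeros to size $2^K$, and identify it with a piecewise constant density. Let $\widetilde F$ be defined by \eqref{eq:fhat}, with both true marginals replaced by the empirical row and column frequencies.

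\begin{theorem}\label{thm:grid}
Let $m,n\ge2$ and $\epsilon_{m,n}=\min\{1,(m/n)^{4/5},m^2/n\}$. With suprema over all totally positive $m\times m$ probability matrices,
\[
c\,\epsilon_{m,n}\le\inf_{\widehat Q}\sup_F\E_FH^2(F,\widehat Q)\le\sup_F\E_FH^2(F,\widetilde F)\le C\epsilon_{m,n}\log^4(mn).
\]
\end{theorem}

For example, when $n=m^2$ the rate is $m^{-4/5}$, whereas $m/n+n^{-2/3}$ is of order $m^{-1}$. The bound of \cite{hutter} therefore cannot extend to the whole class.

Total positivity also makes continuous dependence learnable without any smoothness.

\begin{theorem}\label{thm:cont}
Fix $\Lambda\ge4$ and take $K=\lceil\log_2(\Lambda n)\rceil$. Every totally positive distribution on the unit square with density at most $\Lambda$ satisfies $\Delta(F)\le C_\Lambda\sqrt n\log^4n$. In particular,
\[
\E_FH^2(F,\widehat F)\le C_\Lambda n^{-1/2}\log^4n .
\]
Conversely, for all large $n$ this class contains a family with common marginals on which every estimator has maximal squared Hellinger risk at least $cn^{-1/2}$, and every valid $p$-value has maximal deficiency at least $c\sqrt n$.
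\end{theorem}

\section{Conclusion}

The significant tables of a multiscale Fisher scan approximate both the optimal evidence against independence and the dependence itself. Their error has a finite-sample bound at every distribution with finite mutual information, and the scanned part of that bound is locally minimax up to logarithmic terms.

The results have limits. Optimality for testing concerns the logarithm of the $p$-value. We do not claim the minimax separation rate at a fixed level, where pooling individually insignificant tables can help. The lower bound does not cover information beyond the scanning depth, and the logarithmic factors have not been matched. Finally, our constants are conservative, and we have not studied numerical performance.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}
\section{Technical proofs}\label{sec:proofs}

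We write $\MI(\cdot\,;\cdot)$ for mutual information between random variables, and $\hat\iota$ for table information under the empirical distribution.

\subsection{Information and stability}

\begin{lemma}\label{lem:chain}
Identity \eqref{eq:chain} holds. Moreover, let $\cS_J$ be finitely many tables of a scheme with the same node $J$, and form their atoms as in Step~4. For any distribution $F$,
\[
\sum_{T\in\cS_J}\iota_F(T)\le F_\bY(J)\,\MI\bigl(\mathrm{atom}(\bX);v_J(\bY)\mid\bY\in J\bigr).
\]
\end{lemma}

\begin{proof}
The partitions given by a tree increase to the Borel $\sigma$-algebra. The chain rule and monotone convergence of mutual information, applied to each tree in turn, give
\begin{gather*}
\MI(F)=\sum_JF_\bY(J)\,\MI(\bX;v_J(\bY)\mid\bY\in J),\\
F_\bY(J)\,\MI(\bX;v_J(\bY)\mid\bY\in J)=\sum_{T\in\sigma\text{ with node }J}\iota_F(T).
\end{gather*}
This proves \eqref{eq:chain}.

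Now keep the law of $\bX$ given $\bY\in J$, and replace the conditional probability of $v_J(\bY)$ by its average on each atom. Every half $I^u$ occurring in $\cS_J$ is a union of atoms, so the tables in $\cS_J$ are unchanged. Apply the second identity to the modified law and drop the other, nonnegative, terms.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:stable}:}
Let $\phi(x)=x\log x$ and
\[
j(x,y)=\tfrac12\phi(x)+\tfrac12\phi(y)-\phi\bigl(\tfrac{x+y}2\bigr).
\]
This function is convex and homogeneous of degree one, hence subadditive. Its ratio to $(\sqrt x-\sqrt y)^2$ extends to a positive continuous function on $\{x+y=1,\ x,y\ge0\}$, so that ratio lies between $c$ and $C$. Thus the Jensen--Shannon divergence $\mathrm{JS}(F,G)=\int j(dF,dG)$ is comparable to $H^2(F,G)$.

For a set $E$, write $j(E)=j(F(E),G(E))$. Define
\[
\delta_T=\sum_{u,v}j(A^{uv})-\sum_uj(A^{u\cdot})-\sum_vj(A^{\cdot v})+j(A)
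=\tfrac12\iota_F(T)+\tfrac12\iota_G(T)-\iota_{(F+G)/2}(T).
\]
The first expression and subadditivity give $\delta_T\le\sum_{u,v}j(A^{uv})\le Ch_T(F,G)$. The second gives $\delta_T\le\iota_F(T)+\iota_G(T)$.

Fix $J$ and sum $\delta_T$ over the nodes $I$ of depth less than $a$. The sum telescopes. As $a\to\infty$, it converges to
\[
d(J^0)+d(J^1)-d(J),\qquad d(J)=\mathrm{JS}\bigl(F(\cdot\times J),G(\cdot\times J)\bigr)-j(\Omega_\bX\times J),
\]
because divergences on increasing generating partitions converge to the full divergence. Summing over $J$ of depth less than $b$ telescopes again. As $b\to\infty$, the result converges to
\[
\mathrm{JS}(F,G)-\mathrm{JS}(F_\bX,G_\bX)-\mathrm{JS}(F_\bY,G_\bY).
\]
The two bounds on $\delta_T$ complete the proof.\hfill$\square$

\subsection{Validity and the oracle inequality}

\noindent\textbf{Proof of Theorem~\ref{thm:valid}:}
Fix a compatible set $\cS$ and a scheme containing it. Condition on $\bX_1,\dots,\bX_n$. Visit the nodes $J$ in breadth-first order, to a depth that includes all of $\cS$. On reaching $J$, we know which observations have $\bY_k\in J$.

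Reveal how many of these lie in $J^1$. Under independence, they form a uniformly random subset of that size, conditionally on everything revealed so far. Next visit the tree attached to $J$ in breadth-first order, again to a sufficient finite depth, revealing one table at each node $I$. Before that table is revealed, its row and column totals are known, and the subset within $I\times J$ is still uniform given its size. The table is therefore conditionally hypergeometric. Hence $\E(1/\pi_T\mid\text{past})$ is the number of tables with those totals, which is at most $n+1$. Finally reveal the subset itself and move to the next $J$.

Iterated conditioning gives $\E\prod_{T\in\cS}\pi_T^{-1}\le(n+1)^{|\cS|}$. Bounding the maximum over $\cS$ by a sum,
\[
\E e^W\le\sum_{\cS}\{(n+1)e^{-\lambda}\}^{|\cS|}\le(1+1/N)^N\le e.
\]
Markov's inequality gives the level.\hfill$\square$

\begin{lemma}\label{lem:types}
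For every table,
\[
-2\log(n+1)\le\log(1/\pi_T)-n\hat\iota(T)\le3\log(n+1),
\qquad \E_F\,n\hat\iota(T)\ge n\iota_F(T)-2 .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the number of observations in $A$. The case $\nu=0$ is immediate. A multinomial coefficient with $k$ categories and empirical entropy $\widehat{\mathrm{Ent}}$ lies between $(\nu+1)^{1-k}e^{\nu\widehat{\mathrm{Ent}}}$ and $e^{\nu\widehat{\mathrm{Ent}}}$. The probability $\pi_T$ is the coefficient for the four cells, divided by those for the rows and the columns. Also
\[
n\hat\iota(T)=\nu\bigl(\widehat{\mathrm{Ent}}_{\rm rows}+\widehat{\mathrm{Ent}}_{\rm columns}-\widehat{\mathrm{Ent}}_{\rm cells}\bigr).
\]
This proves the first claim.

Conditionally on $\nu$, the expected empirical cell entropy is at most the true one, by concavity. The downward bias of each binary entropy is an expected Kullback--Leibler divergence. It is at most the corresponding expected $\chi^2$ divergence, which is at most $1/\nu$. Averaging over $\nu$ proves the second claim.
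\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:oracle}:}
Fix $\sigma$. The deterministic set $\{T\in\sigma\cap\cT_K:n\iota_F(T)>\tau\}$ is compatible. Lemma~\ref{lem:types} therefore gives
\[
\E W\ge\sum_{T\in\sigma\cap\cT_K}\{n\iota_F(T)-\tau\}_+ .
\]
Since $\E L_n=n\MI(F)$, identity \eqref{eq:chain} and an infimum over $\sigma$ yield
\begin{equation}\label{eq:gap}
\E(L_n-W)\le\Delta(F).
\end{equation}
By a change of measure and Theorem~\ref{thm:valid}, $\E_Fe^{W-L_n}\le\E_\Pi e^W\le e$. Since $x_+\le e^{x-1}$, we get $\E(W-L_n)_+\le1$. Together with \eqref{eq:gap}, this proves the first inequality.

For the second, we form a deterministic finite list of candidate distributions. Choose a compatible set $\cS$ such that both halves of each active node have positive $F_\bY$-mass. Assign to each atom a fraction with denominator at most $n$, and define $Q$ by \eqref{eq:fhat}. A node with $k\ge1$ tables has at most $2k+1\le3k$ atoms, and each atom has at most $(n+1)^2$ possible fractions. Consequently the costs
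\[
w(Q)=|\cS|\{\log N+6\log(n+1)\}
\]
satisfy $\sum_Qe^{-w(Q)}\le e$. Almost surely, $\widehat F$ is on the list.

Write $q=dQ/d\Pi$, $r=dF/d\Pi$ and $\rho(Q)=\int\sqrt{qr}\,d\Pi$. The variable
\[
\xi=\sum_{Q:\rho(Q)>0}e^{-w(Q)}\rho(Q)^{-n}\prod_{k=1}^n\sqrt{q(Z_k)/r(Z_k)}
\]
has expectation at most $e$. The density $\hat q$ of $\widehat F$ is positive at every observation, so $\rho(\widehat F)>0$ almost surely. Keeping its term in $\xi$, and using $H^2\le-2\log\rho$, gives
\begin{equation}\label{eq:bc}
nH^2(F,\widehat F)\le L_n-\sum_k\log\hat q(Z_k)+2w(\widehat F)+2\log\xi .
\end{equation}

Let $n_J$ count the observations with $\bY_k\in J$. An active node $J$ contributes to $\sum_k\log\hat q(Z_k)$ exactly $n_J$ times the sum of two quantities. The first is the empirical mutual information between the atom and $v_J$. The second is the divergence of the empirical law of $v_J$ from its true law, which is nonnegative. Lemma~\ref{lem:chain}, applied to the empirical distribution, and Lemma~\ref{lem:types} now give
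\[
\sum_k\log\hat q(Z_k)\ge\sum_{T\in\widehat\cS}n\hat\iota(T)
\ge\sum_{T\in\widehat\cS}\{\log(1/\pi_T)-3\log(n+1)\}=W+2w(\widehat F).
\]
Substitute this into \eqref{eq:bc} and take expectations. By \eqref{eq:gap} and $\E\log\xi\le1$, the result is at most $\Delta(F)+2$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}:}
Part (i) is Markov's inequality for $|W-L_n|$. For (ii), every finite subset $\cS$ of a scheme is eventually scanned, and $\lambda=o(n)$. Lemma~\ref{lem:types} and the strong law give $\liminf W/n\ge\sum_{T\in\cS}\iota_F(T)$. Let $\cS$ increase to the scheme and use \eqref{eq:chain}. The reverse inequality is the bound of \cite{ragh} stated after the corollary.\hfill$\square$

\subsection{Lower bounds}

The first part of the next lemma is Assouad's argument.

\begin{lemma}\label{lem:cube}
Let $G_\omega$, $\omega\in\{0,1\}^k$, have common marginals with product $\Pi$, and suppose $\MI(G_\omega)\le\MI_0<\infty$. Suppose that there are disjoint sets $A_1,\dots,A_k$ with the following properties:
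\begin{itemize}
\item[(i)] outside their union, $G_\omega$ does not depend on $\omega$;
\item[(ii)] the restriction of $G_\omega$ to $A_l$ depends only on $\omega_l$;
\item[(iii)] the two restrictions to $A_l$ have equal mass and squared Hellinger distance $h_l\le1/n$.
\end{itemize}
Put $S=n\sum_lh_l$. Every estimator satisfies $\max_\omega n\E_\omega H^2(G_\omega,\widehat Q)\ge cS$. Every $p$-value valid under $\Pi$ has maximal deficiency at least $cS-1-2\log(2+n\MI_0)$.
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly, and let $G_{\hat\omega}$ be nearest to $\widehat Q$ in Hellinger distance. Then
\[
4H^2(G_\omega,\widehat Q)\ge H^2(G_\omega,G_{\hat\omega})=\sum_lh_l\mathbf 1(\hat\omega_l\ne\omega_l).
\]
The $n$-fold products of neighboring distributions have affinity $(1-h_l/2)^n\ge1/2$. Thus $\Pb(\hat\omega_l\ne\omega_l)\ge c$, proving the first claim.

Let $\bar G$ be the average of the $G_\omega^n$, and put $\kappa=\KL(\bar G\|\Pi^n)\le n\MI_0$. We have
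\[
\E\,n\MI(G_\omega)=\kappa+\MI(\omega;Z_1,\dots,Z_n)\ge\kappa+\sum_l\MI(\omega_l;Z_1,\dots,Z_n).
\]
Replace all observations outside $A_l$ by one symbol. The resulting sample has a law depending only on $\omega_l$. Its information about $\omega_l$ is a Jensen--Shannon divergence, and is at least $c\{1-(1-h_l/2)^n\}\ge c\,nh_l$. Hence $\E\,n\MI(G_\omega)\ge\kappa+cS$.

For $0<\gamma<1$, validity implies $\E_\Pi p^{-\gamma}\le1/(1-\gamma)$. The variational inequality for relative entropy gives
\[
\gamma\,\E_{\bar G}\log(1/p)\le\kappa-\log(1-\gamma).
\]
Taking $\gamma=(1+\kappa)/(2+\kappa)$ yields $\E_{\bar G}\log(1/p)\le\kappa+1+2\log(2+\kappa)$. Subtracting proves the second claim.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
For a table $T$ of positive mass, let $f_{uv}=F(A^{uv})$ and $g_{uv}=F(A^{u\cdot})F(A^{\cdot v})/F(A)$. Put $h(T)=\sum_{u,v}(\sqrt{f_{uv}}-\sqrt{g_{uv}})^2$. In each cell,
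\[
f\log(f/g)-f+g\le C\{1+\log_+(f/g)\}(\sqrt f-\sqrt g)^2 .
\]
Since $g\ge f^2$, in a cell with $f>g$ we have $f/g\le1/f\le(\sqrt f-\sqrt g)^{-2}$. Summing over the cells gives $\iota_F(T)\le Ch(T)\log\{e^2/h(T)\}$.

Separate the scanned tables according to whether $h(T)\ge1/(nN)$. This gives
\[
M_\sigma(F)\le C\log(nN)\Bigl[1+\sum_{T\in\sigma\cap\cT_K}\min\{nh(T),1\}\Bigr].
\]
Scanned tables occupy at most $D_xD_yK^2$ strata. For some stratum $(a,b)$, the sum of $\min\{nh(T),1\}$ over its scanned tables is therefore at least $cM_*-1$.

For each of these tables, choose $t_T\in[0,1]$ so that $g+t_T(f-g)$ has squared Hellinger distance $\min\{h(T),1/n\}$ from $g$. For the other tables in the stratum, put $t_T=0$. Define $G_\omega$ in three steps.
\begin{enumerate}
\item Draw $\bX$ and the depth-$b$ node $J$ containing $\bY$ from their joint law under $F$.
\item Let $T$ be the table of stratum $(a,b)$ with $\bX\in I$, and let $u$ be such that $\bX\in I^u$. Draw $v$ in proportion to row $u$ of $g+\omega_Tt_T(f-g)$.
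\item Draw $\bY$ from $F_\bY(\cdot\mid J^v)$.
\end{enumerate}
All row and column totals in the stratum are preserved, so $G_\omega$ has the marginals of $F$.

Consider a table of $\sigma$ in stratum $(a',b')$. If $b'<b$, or if $b'=b$ and $a'<a$, it is the same as under $F$. If $b'>b$, or if $b'=b$ and $a'>a$, it has zero information. In stratum $(a,b)$, its information is at most $\iota_F(T)$, by convexity of relative entropy. Thus $G_\omega\in\mathcal C_\sigma(F)$, and $\MI(G_\omega)\le\MI(F)$.

The cuboids in the stratum are disjoint, and the conditional law within each cell does not depend on $\omega$. Lemma~\ref{lem:cube} therefore applies with $S\ge cM_*-1$.\hfill$\square$

\subsection{Totally positive distributions}

Throughout this subsection, $0<\eta<1$ and $B=2\log(1/\eta)$. Sums of log odds ratios run over tables with positive information. These log odds ratios are nonnegative.

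\begin{lemma}\label{lem:corner}
Let $P$ be a totally positive $r\times s$ matrix with entries in $[0,1]$, and suppose $P_{1s},P_{r1}\ge\eta$. After deleting zero rows and columns, all entries are positive, and the log odds ratios of adjacent $2\times2$ submatrices sum to at most $B$.
\end{lemma}

\begin{proof}
Total positivity makes the support closed under coordinatewise maximum and minimum. If $(i,j)$ is in the support, then so are
\[
\{(i,j)\vee(1,s)\}\wedge(r,1)=(i,1),\qquad \{(i,j)\vee(r,1)\}\wedge(1,s)=(1,j).
\]
Taking further maxima shows that every nonzero row meets every nonzero column in the support. The sum then telescopes to $\log\{P_{11}P_{rs}/(P_{1s}P_{r1})\}\le B$.
\end{proof}

We use this lemma in two ways within a stratum $(a,b)$.

\emph{Block bound.} Divide the square into $g_x\times g_y$ equal dyadic blocks, where $g_x\le2^a$ and $g_y\le2^b$. An antidiagonal consists of the blocks whose two indices have a given sum. On each antidiagonal, call the first and last blocks of mass at least $\eta$ \emph{extreme}, and those strictly between them \emph{inner}. The remaining blocks have mass less than $\eta$; call them \emph{light}.

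Form a matrix whose opposite corners are the two extreme blocks, subdividing the intervening rows and columns at depths $a+1$ and $b+1$. Lemma~\ref{lem:corner} applies to it. Summing over antidiagonals gives
\begin{equation}\label{eq:block}
\sum_{T\text{ in inner blocks}}\ell_T\le(g_x+g_y)B .
\end{equation}
There are at most $2(g_x+g_y)$ extreme blocks.

\emph{Row bound.} Fix $I$ of depth $a$. Among intervals of depth $b$, let $J'$ be the lowest with $F(I^1\times J')\ge\eta$, and $J''$ the highest with $F(I^0\times J'')\ge\eta$. By Lemma~\ref{lem:corner}, the tables with $J'<J<J''$ have total log odds ratio at most $B$. Apart from those at $J'$ and $J''$, every remaining table has a row of mass less than $\eta$. This applies to all tables if either interval does not exist. Bounding information by the row entropy shows that each such table has $\iota_F(T)\le\eta\log(e/\eta)\le2\sqrt\eta$. The same argument applies with the coordinates exchanged.

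Finally, for any collection of tables, \eqref{eq:odds} and H\"older's inequality give
\begin{equation}\label{eq:holder}
\sum_T\min\{\iota_F(T),t\}\le t^{2/3}\sum_T\iota_F(T)^{1/3}
\le t^{2/3}\Bigl(\sum_TF(A)\Bigr)^{1/3}\Bigl(\sum_T\ell_T\Bigr)^{2/3}.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:grid}:}
\emph{Upper bound.} In the proof of Theorem~\ref{thm:oracle}, enlarge the candidate list to include all possible empirical marginals. This adds at most $2m\log(n+1)$ to each cost. The log-likelihood ratio of $\widetilde F$ to $\Pi$ is still at least $\sum_{T\in\widehat\cS}n\hat\iota(T)$: it is the same sum of empirical atom informations, plus two nonnegative marginal divergences. Hence
\begin{equation}\label{eq:tilde}
n\E H^2(F,\widetilde F)\le\Delta(F)+2+4m\log(n+1).
\end{equation}

Unscanned tables have no information, so $\Delta(F)/n=\sum_T\min\{\iota_F(T),t\}$ with $t=\tau/n$. This is always at most $4m^2t$, which suffices when $t<m^{-6}$. When $t>1/m$, the bound $H^2\le2$ suffices.

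In the remaining case, let $g$ be the largest power of two not exceeding $t^{1/5}m^{6/5}$, so that $1\le g\le m$. Take $\eta=t/m^2$. In stratum $(a,b)$, use $g_x=\min(g,2^a)$ and $g_y=\min(g,2^b)$. Each block contains at most $4m^2/g^2$ tables. Extreme blocks therefore contribute at most $16tm^2/g$, and light blocks contribute at most $g^2\eta\le t$. By \eqref{eq:block} and \eqref{eq:holder}, inner blocks contribute at most $(2gBt)^{2/3}$.

The total for the stratum is at most $CB(mt)^{4/5}$. There are $K^2$ strata, and $K,B,\tau\le C\log(mn)$. Together with the bound $4m^2t$ and \eqref{eq:tilde}, this proves the upper bound.

\emph{Lower bound.} Choose an even $s\in[2,m]$ comparable to $\min[m,\max\{1,(n/m)^{1/5}\}]$. Place $\lfloor m/s\rfloor$ equal $s\times s$ blocks along the diagonal, with zeros elsewhere. Within a block, take entries proportional to $\exp(ij/s^2)$ for $1\le i,j\le s$. The nonzero entries are comparable to $1/(ms)$, and adjacent log odds ratios within a block equal $s^{-2}$.

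Divide the blocks into disjoint $2\times2$ submatrices. To the $l$th one, add
\[
\frac{\omega_l\gamma}{ms}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\qquad\gamma=c\min\{s^{-2},\sqrt{ms/n}\}.
\]
For small $c$, the entries remain positive and the adjacent log odds ratios remain nonnegative. Each block is thus totally positive, and so is the block-diagonal matrix. The marginals are unchanged.

The number of perturbations is comparable to $ms$. Each has squared Hellinger size comparable to $\gamma^2/(ms)$ and at most $1/n$. Lemma~\ref{lem:cube} gives risk at least $c\min\{s^{-4},ms/n\}\ge c\,\epsilon_{m,n}$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:cont}:}
\emph{Upper bound.} We have $\MI(F)\le\log\Lambda$, and \eqref{eq:full} applies. Put $t=\tau/n$. By increasing $C_\Lambda$, we may assume that $t\le1/2$. Fix a stratum $(a,b)$ and set
\[
z=\min\{t,\Lambda2^{-a-b}\},\qquad\eta=z^24^{-a-b}.
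\]
In this stratum, $\min\{\iota_F(T),t\}=\min\{\iota_F(T),z\}$. Also $B\le C_\Lambda\log(1/z)$. We claim that the stratum contributes at most $C_\Lambda B\sqrt z$ to $\Delta(F)/n$.

Let $g_*$ be the largest power of two not exceeding $\min\{2^a,2^b,z^{-1/2}\}$. For $g=1,2,4,\dots,g_*$, let $E_g$ be the union of the extreme blocks in the $g\times g$ division. Then $E_1$ is the whole square and $F(E_g)\le4\Lambda/g$.

A table outside $E_{g_*}$ lies in $E_g\setminus E_{2g}$ for some $g<g_*$. At scale $2g$, its block is inner or light. By \eqref{eq:block} and \eqref{eq:holder}, all such tables contribute at most
\[
\sum_{g<g_*}\bigl\{z^{2/3}(4\Lambda/g)^{1/3}(4gB)^{2/3}+4g^2\eta\bigr\}\le C_\Lambda B\sqrt z ,
\]
where the sum is over powers of two.

It remains to treat the tables in $E_{g_*}$. If $2g_*>z^{-1/2}$, their total mass is at most $8\Lambda\sqrt z$, which suffices by \eqref{eq:odds}. Otherwise $g_*=\min(2^a,2^b)$. The row bound, in the appropriate coordinate, then bounds their contribution by
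\[
2g_*z+z^{2/3}(4\Lambda/g_*)^{1/3}(g_*B)^{2/3}+2^{a+b+1}\sqrt\eta\le C_\Lambda B\sqrt z .
\]
This proves the claim.

There are $r+1$ strata with $a+b=r$. Summing the claim over $r\ge0$ gives $\Delta(F)/n\le C_\Lambda\sqrt t\log^3(1/t)$, as required.

\emph{Lower bound.} Let $g=\lceil\sqrt n\rceil$ and $\varphi(k)=(1-2^{-k})_+$. Take the $g\times g$ matrix $P_{ij}=\varphi(i-j)/Z$, whose normalizing constant satisfies $Z\sim g^2/2$. Its support is $\{i>j\}$, and it is totally positive because $\varphi$ is log-concave.

For each $l\ge0$ with $4l+6\le g$, consider the submatrix with rows $4l+5,4l+6$ and columns $4l+1,4l+2$. Add $\omega_l\gamma/Z$ to its diagonal entries and subtract the same amount from its other entries. Every adjacent $2\times2$ submatrix affected by these changes has $1\le i-j\le7$ throughout. By strict log-concavity, its original log odds ratio exceeds a positive absolute constant.

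For a sufficiently small absolute $\gamma>0$, all adjacent log odds ratios within the support therefore remain nonnegative. A rectangle whose two antidiagonal corners lie in the support lies entirely in it. Hence all the perturbed matrices are totally positive.

For large $n$, the corresponding piecewise constant densities are at most $4$. They have common marginals. The number of perturbations is comparable to $\sqrt n$, and each has squared Hellinger size between $c/n$ and $1/n$. Lemma~\ref{lem:cube}, with $S\ge c\sqrt n$ and $\MI_0=\log4$, gives both lower bounds.\hfill$\square$

\end{document}
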